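\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for the Subgradient Gliding Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subgradient gliding method of Zhu, Zhang and Xia minimizes a convex function over a compact convex set without leaving its interior. We give a short proof of their main convergence theorem, with the same hypotheses and constants. The proof follows the slack $R^2-\|x-x^*\|^2$ in a ball containing the feasible set. Its concavity handles the gliding step, and its nonnegativity handles the varying step sizes and weights. A three-line inequality then telescopes directly, with no summation by parts. Changing only its last line gives the strongly convex and stochastic theorems. As a by-product, the method with normalized steps and suitable weights converges at the rate $\mathcal{O}(1/\sqrt t)$ without any condition on the growth of the subgradients.
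\end{abstract}

\section{Introduction}

Consider the problem
\[
x^*\in\argmin_{x\in\X}f(x),
\]
where $\X\subset\R^n$ is compact and convex, has nonempty interior, and lies in the closed Euclidean ball $B(x^*,R)$. The function $f:\X\to\R\cup\{+\infty\}$ is convex and finite on $\intr(\X)$, but it may have no subgradients on the boundary. The subgradient gliding method (SGM) of Zhu, Zhang and Xia \cite{SGM} is
\[
\left\{\begin{aligned}
y_{s+1}&=x_s-\alpha_sg_s,\qquad g_s\in\partial f(x_s),\quad \alpha_s>0,\\
z_{s+1}&=\argmin_{x\in\X}\|x-y_{s+1}\|,\\
x_{s+1}&=(1-\beta_s)x_s+\beta_sz_{s+1}.
\end{aligned}\right.
\]
The choice $\beta_s\equiv1$ is the projected subgradient method (PSG). For weights $w_s\ge0$ we write
\[
W_t=\sum_{s=1}^tw_s,\qquad
\bar x_t=\frac1{W_t}\sum_{s=1}^tw_sx_s,\qquad
\lambda_s=\frac{w_s}{\alpha_s\beta_s},\qquad \lambda_0=0,
\]
and we always assume $W_t>0$.

\subsection{Earlier Work on Projected and Gliding Methods}

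Four step-size rules are considered in \cite{SGM} for convex objectives:
\begin{equation}\label{steps}
\text{(a) }\alpha_s=\frac R{L\sqrt t},\qquad
\text{(b) }\alpha_s=\frac R{L\sqrt s},\qquad
\text{(c) }\alpha_s=\frac R{\|g_s\|\sqrt s},\qquad
\text{(d) }\alpha_s=\frac R{G_ss^{a/2}}.
\end{equation}
Here $L$ bounds the subgradient norms, $a\in[0,1]$, and $G_s=\max_{j\le s}\|g_j\|j^{(1-a)/2}$. The denominators are assumed nonzero. Rules (a)--(c) are classical \cite{Bubeck,Nesterov}. Weighted ergodic rates for PSG were obtained under (b) in \cite{ZZX} and under (d) in \cite{XZZ}. For $\mu$-strongly convex objectives, PSG with $\alpha_s=2/(\mu(s+1))$ and $w_s=s$ has the rate $\mathcal O(1/t)$ \cite{LSB}.

The main theorem of \cite{SGM}, numbered 3.1 there, states that SGM stays in the interior and bounds $f(\bar x_t)-f(x^*)$ whenever $\lambda_s$ is nondecreasing. Its rates for the rules \eqref{steps} follow by substitution.

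The gliding step is a relaxation of Krasnosel'skii--Mann type. Rosasco, Villa and V\~u \cite[Algorithm 2.2]{RVV} studied the same scheme with stochastic gradients of a smooth function and a general proximal map. They treat the relaxation by convexity of the squared norm \cite[Proposition 4.5(i)]{RVV}, and we use this standard idea too.

\subsection{Structure of the Existing Proofs}

The proof in \cite{SGM} follows $D_s=\frac12\|x_s-x^*\|^2$ and has three stages. First, it eliminates $z_{s+1}$ in favor of $x_s$ and $x_{s+1}$, and reaches a one-step estimate through a chain of thirteen relations. Second, since the resulting terms $\lambda_s(D_s-D_{s+1})$ do not telescope, it sums by parts,
\begin{equation}\label{abel}
\sum_{s=1}^t\lambda_s(D_s-D_{s+1})
=\lambda_1D_1+\sum_{s=2}^t(\lambda_s-\lambda_{s-1})D_s-\lambda_tD_{t+1},
\end{equation}
bounds the three pieces, and evaluates the new sum. Third, it obtains interiority from the line segment principle \cite[Theorem 6.1]{Rockafellar}. The strongly convex and stochastic theorems have their own summation arguments.

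The shortest proof we can assemble from earlier work shortens the first stage as in \cite{RVV}. It still goes through \eqref{abel}, which is the usual treatment of varying step sizes even when $\beta_s\equiv1$; see \cite{Zinkevich} and \cite[Theorem 3.1]{Hazan}.

\subsection{Our Contributions: A Proof by the Slack Function}

We work with the slack function
\begin{equation}\label{slack}
h(x)=\tfrac12\left(R^2-\|x-x^*\|^2\right).
\end{equation}

\textit{One inequality that telescopes:} At step $s$, the change from $\lambda_{s-1}h(x_s)$ to $\lambda_sh(x_{s+1})$ is at least the $s$-th term of the sum to be bounded. This potential starts at $0$ and ends at no more than $\lambda_tR^2/2$. That observation replaces the first two stages above, and interiority takes one sentence (Section 2).

\textit{One argument for all settings:} The objective enters only in the last line of the inequality. Modifying that line gives the strongly convex and stochastic results (Sections 3 and 4). Moving the center of $h$ removes the subgradient growth condition of \cite{SGM} for rule (c) (Section 5). The proof of the main theorem uses none of these later sections.

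Potential functions are a familiar way to organize such proofs \cite{BG}. A sign condition is also used to absorb a growing scale parameter in Nesterov's dual averaging \cite{DA}. Our contribution is to apply these ideas to SGM through the choice \eqref{slack}.

Besides Jensen's inequality, the main proof uses two textbook facts. We have $\partial f(x)\ne\emptyset$ for $x\in\intr(\X)$ \cite[Theorem 23.4]{Rockafellar}, and projection onto $\X$ does not increase the distance to any point of $\X$ \cite[Lemma 3.1]{Bubeck}.

\section{Convergence for Convex Functions}

We begin with the main theorem and its complete proof.

\begin{theorem}[{\cite[Theorem 3.1]{SGM}}]\label{main}
Let $x_1\in\intr(\X)$, and assume:
\begin{description}
\item[(C1)] $\lambda_s=w_s/(\alpha_s\beta_s)$ is nondecreasing in $s$;
\item[(C2)] $0<\beta_s<1$ for every $s$.
\end{description}
Then every iterate of SGM belongs to $\intr(\X)$, and
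\begin{equation}\label{bound}
f(\bar x_t)-f(x^*)\le\Delta_t:=\frac1{W_t}\left(\frac{R^2w_t}{2\alpha_t\beta_t}+\sum_{s=1}^t\frac{w_s\alpha_s}2\|g_s\|^2\right).
\end{equation}
\end{theorem}

\begin{proof}
If $x_s$ is interior, then $x_{s+1}$ lies in the open subset $(1-\beta_s)\intr(\X)+\beta_sz_{s+1}$ of $\X$, so by induction all iterates are defined and interior.

The function $h$ in \eqref{slack} is concave, $0\le h\le R^2/2$ on $\X$, and $h(z_{s+1})\ge h(y_{s+1})$ by the projection property. Therefore
\begin{align}
\lambda_sh(x_{s+1})
&\ge\lambda_s\bigl((1-\beta_s)h(x_s)+\beta_sh(x_s-\alpha_sg_s)\bigr)\label{l1}\\
&=\lambda_sh(x_s)+w_s\Bigl(g_s^T(x_s-x^*)-\frac{\alpha_s}2\|g_s\|^2\Bigr)\label{l2}\\
&\ge\lambda_{s-1}h(x_s)+w_s\Bigl(f(x_s)-f(x^*)-\frac{\alpha_s}2\|g_s\|^2\Bigr),\label{l3}
\end{align}
where \eqref{l2} expands the square, and \eqref{l3} uses (C1), $h(x_s)\ge0$ and the subgradient inequality. Summing over $s$, with $\lambda_0=0$, gives
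\[
\sum_{s=1}^tw_s\Bigl(f(x_s)-f(x^*)-\frac{\alpha_s}2\|g_s\|^2\Bigr)\le\lambda_th(x_{t+1})\le\frac{\lambda_tR^2}2.
\]
Dividing by $W_t$ and applying Jensen's inequality yields \eqref{bound}.
\end{proof}

\begin{remark}
The step sizes and weights may depend on the trajectory in any way. The strict inequality $\beta_s<1$ is used only for interiority, so the proof also covers PSG whenever its subgradients exist.
\end{remark}

The explicit rates in \cite{SGM} use a stronger form of (C2):
\begin{description}
\item[(C2$^+$)] $c\le\beta_s<1$ for every $s$, with a constant $c>0$.
\end{description}
They can be checked together. Rules (b)--(d) all have the form
\begin{equation}\label{form}
\alpha_s=\frac R{L_s\sqrt s},\qquad \|g_s\|\le L_s\le M\quad(s\le t).
\end{equation}
For (b), take $L_s=M=L$. For (c) and (d), take $M=\max_{s\le t}\|g_s\|$, with $L_s=\|g_s\|$ and $L_s=\max_{j\le s}\|g_j\|(j/s)^{(1-a)/2}$, respectively.

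\begin{corollary}[Explicit rates]\label{rates}
Let $x_1\in\intr(\X)$, and assume (C1) and (C2$^+$). Let the weights be either $w_s\equiv v_s$ or $w_s\equiv\beta_sv_s$, with $v_s$ as follows.

(1) Under rule (a), with $v_s=1$, we have $\Delta_t\le RL/(c\sqrt t)$.

(2) Under \eqref{form}, with $v_s=s^{k/2}L_s^{-p}$, $k\ge-1$ and $0\le p\le1$, we have
\[
\Delta_t\le\frac{t^{(k+1)/2}+\sum_{s=1}^ts^{(k-1)/2}}{2c\sum_{s=1}^ts^{k/2}}\,RM.
\]
\end{corollary}

\begin{proof}
For both choices of weights, (C2$^+$) gives
\begin{equation}\label{vbound}
\Delta_t\le\frac1{2c\sum_{s=1}^tv_s}\left(\frac{R^2v_t}{\alpha_t}+\sum_{s=1}^tv_s\alpha_s\|g_s\|^2\right).
\end{equation}
In case (1), the bracket is at most $2RL\sqrt t$. In case (2), it is at most $RM^{1-p}\bigl(t^{(k+1)/2}+\sum_ss^{(k-1)/2}\bigr)$, while $\sum_sv_s\ge M^{-p}\sum_ss^{k/2}$.
\end{proof}

\begin{remark}
With $p=\max\{-k,0\}$, this contains all eight bounds of \cite[Theorems 3.2 and 3.3]{SGM}. In particular, $k=0$ gives $3RM/(2c\sqrt t)$, and $k=-1$ gives $(2+\log t)RM/(4c(\sqrt{t+1}-1))$. Condition (C1) is automatic if $w_s=\alpha_s\beta_s$, or if $w_s=\beta_s$ and $\alpha_s$ is nonincreasing.
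\end{remark}

\section{Convergence for Strongly Convex Functions}

Suppose that $f$ is $\mu$-strongly convex, where we allow $\mu=0$. In terms of $h$, the subgradient inequality improves to
\begin{equation}\label{strong}
g_s^T(x_s-x^*)\ge f(x_s)-f(x^*)+\frac{\mu R^2}2-\mu h(x_s).
\end{equation}
This subtracts a constant from the bound \eqref{bound}.

\begin{theorem}\label{sc}
Let $f$ be $\mu$-strongly convex and $x_1\in\intr(\X)$. Assume (C2) and
\begin{description}
\item[(C1$_\mu$)] $\lambda_s\ge\lambda_{s-1}+\mu w_s$ for every $s\ge1$.
\end{description}
Then all iterates are interior, and $f(\bar x_t)-f(x^*)\le\Delta_t-\mu R^2/2$.
\end{theorem}

\begin{proof}
Insert \eqref{strong} in \eqref{l2}. The coefficient of $h(x_s)$ becomes $\lambda_s-\mu w_s\ge\lambda_{s-1}$, so \eqref{l3} holds with $\mu R^2/2$ added inside the parentheses. The rest of the proof of Theorem \ref{main} is unchanged.
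\end{proof}

\begin{corollary}[{\cite[Theorem 4.1]{SGM}}]\label{scrate}
Let $f$ be $\mu$-strongly convex with $\mu>0$, and let $x_1\in\intr(\X)$. If (C2$^+$) holds and $\alpha_s\beta_s=2/(\mu(s+1))$, then all iterates are interior and
\[
f\left(\sum_{s=1}^t\frac{2s}{t(t+1)}x_s\right)-f(x^*)\le\frac{2\max_{s\le t}\|g_s\|^2}{c\mu(t+1)}.
\]
\end{corollary}

\begin{proof}
Take $w_s=s$, as in \cite{LSB}. Then $\lambda_s=\mu W_s$, so (C1$_\mu$) holds with equality and the terms in $R^2$ cancel. Finally, $w_s\alpha_s/2\le1/(c\mu)$ and $W_t=t(t+1)/2$.
\end{proof}

\section{Convergence with Stochastic Subgradients}

The stochastic method uses an integrable random vector $\tilde g_s$ in place of $g_s$, where now $g_s:=\E(\tilde g_s\mid x_s)\in\partial f(x_s)$. As in the proofs of \cite[Section 5]{SGM}, the weights are deterministic. The step sizes may be random and may depend on $\tilde g_s$. Let $\tilde\Delta_t$ denote $\Delta_t$ with $\tilde g_s$ in place of $g_s$.

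\begin{theorem}\label{stoch}
Let $f$ be $\mu$-strongly convex with $\mu\ge0$, and let $x_1\in\intr(\X)$. If (C1$_\mu$) and (C2) hold almost surely, then the iterates are almost surely interior, and
\[
\E f(\bar x_t)-f(x^*)\le\E\tilde\Delta_t-\frac{\mu R^2}2.
\]
\end{theorem}

\begin{proof}
Interiority and \eqref{l1}--\eqref{l2} hold for arbitrary direction vectors, hence for $\tilde g_s$. Write $\tilde g_s=g_s+(\tilde g_s-g_s)$ in the inner product in \eqref{l2}. The proof of Theorem \ref{sc} then gives, almost surely,
\[
f(\bar x_t)-f(x^*)\le\tilde\Delta_t-\frac{\mu R^2}2-\frac1{W_t}\sum_{s=1}^tw_s(\tilde g_s-g_s)^T(x_s-x^*).
\]
The $s$-th summand is integrable because $\X$ is bounded, and it has mean zero given $x_s$. Taking expectations proves the claim.
\end{proof}

\begin{remark}
The stochastic rates of \cite[Section 5]{SGM} follow. For rule (d) and for the strongly convex rule, the estimates in Corollaries \ref{rates} and \ref{scrate} bound $\tilde\Delta_t$ and $\tilde\Delta_t-\mu R^2/2$, respectively, on each sample path in terms of $\max_{s\le t}\|\tilde g_s\|$. For rules (a) and (b), take expectations in \eqref{vbound} and use the assumption $\E\|\tilde g_s\|^2\le L^2$ made there.
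\end{remark}

\section{Discussion of the Non-Lipschitz Case}

The bound $3R\max_{s\le t}\|g_s\|/(2c\sqrt t)$ tends to zero only if the subgradients grow more slowly than $\sqrt t$. It is asked in \cite[Section 7]{SGM} how far growth conditions can replace Lipschitz continuity. For deterministic SGM with rule (c), a second use of the slack function shows that neither is needed.

The ingredients have precedents. Normalized steps were analyzed without global Lipschitz continuity by Shor, Nesterov and Grimmer; see \cite{Nesterov,Grimmer}. Weights inversely proportional to $\|g_s\|$ appear in \cite{Levy,Orabona}. Renegar \cite{Renegar} obtained rates governed by an interior ball for a different method.

Fix a ball $B(u,r)\subset\X$ with $r>0$, and a number $V>0$ such that $f\le f(x^*)+V$ on this ball. These exist because $f$ is continuous on $\intr(\X)$ \cite[Theorem 10.1]{Rockafellar}, and the method does not need to know them. We assume $g_s\ne0$, since otherwise $x_s$ is optimal.

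\begin{theorem}
Let $x_1\in\intr(\X)$ and assume (C2$^+$). With $\alpha_s=R/(\|g_s\|\sqrt s)$ and $w_s=\beta_s/\|g_s\|$, SGM satisfies
\[
f(\bar x_t)-f(x^*)\le\frac{3RV}{2(cr\sqrt t-3R)}\qquad\text{whenever }cr\sqrt t>3R.
\]
\end{theorem}

\begin{proof}
Here $\lambda_s=\sqrt s/R$ and $\frac12\sum_{s\le t}w_s\alpha_s\|g_s\|^2\le R\sqrt t$, so Theorem \ref{main} gives
\begin{equation}\label{normalized}
f(\bar x_t)-f(x^*)\le\frac{3R\sqrt t}{2W_t}.
\end{equation}
It remains to bound $W_t$ from below. Relations \eqref{l1}--\eqref{l2} do not use the optimality of $x^*$. They therefore hold, with $u$ in place of $x^*$, for the slack $\frac12(4R^2-\|x-u\|^2)$, which lies in $[0,2R^2]$ on $\X$. Using $\lambda_s\ge\lambda_{s-1}$ and summing, we obtain
\[
\sum_{s=1}^tw_sg_s^T(x_s-u)\le2R^2\lambda_t+R\sqrt t=3R\sqrt t.
\]
The subgradient inequality at $x_s$, tested at $u+rg_s/\|g_s\|$, together with $f(x_s)\ge f(x^*)$, gives
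\[
r\|g_s\|\le V+g_s^T(x_s-u).
\]
Multiplying by $w_s$ and summing yields $crt\le VW_t+3R\sqrt t$. Substituting this lower bound on $W_t$ in \eqref{normalized} proves the theorem.
\end{proof}

\section{Conclusions}

The main convergence theorem for SGM follows from the single inequality \eqref{l1}--\eqref{l3} for the slack function. Its first two lines concern only the iteration, and its last line carries the assumptions on the objective and the weights. For this reason the convex, strongly convex and stochastic theorems share one proof. Applied at an interior point, the same inequality gives an $\mathcal O(1/\sqrt t)$ rate for normalized steps with no restriction on subgradient growth.

\end{document}
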